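# A short proof of a corrected error bound for Kernel Fisher Linear Discriminant in Gaussian Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

Durrant and Kabán's bound on the error of Kernel Fisher Linear Discriminant is false as stated, so it has no proof at full strength. We give counterexamples and a short, elementary proof of a corrected bound under the same hypotheses.

## 1 Introduction

Kernel Fisher Linear Discriminant (KFLD) [2] inverts a regularized sample covariance in a feature space whose dimension may be infinite. Durrant and Kabán [1, Theorem 1] stated a non-asymptotic bound on its generalization error for Gaussian classes. Their argument projects onto the span of the sample, reduces the problem to a condition number by the Kantorovich inequality, and estimates that number using Weyl's inequalities and the extreme singular values of Gaussian matrices.

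The closest later work concerns randomly projected discriminants. Ensembles of these are analysed in [3], and Kabán [4] gives finite-sample bounds in terms of the effective dimension. For the ridge-regularized discriminant, [5, 6] compute the limiting error as dimension and sample size grow together. Girard [7] bounds the excess risk through the angle between the learned and optimal directions. We know of no earlier correction or simpler proof of the theorem in [1].

Here we show that this theorem fails for two independent reasons. It contains a spurious factor 2, and its proof treats the span of the sample as a fixed subspace. The second defect allows the stated bound to be near 0 while the error is near 1/2, an instance of the noise accumulation described in [8, 9].

We therefore prove a corrected statement, Theorem 1 below. The simplification is that the sample covariance needs to be controlled in only one direction, the one joining the sample means. That direction is independent of the sample covariance, so a single $\chi^2$ variable replaces the random matrix and its condition number. We also recover the formula of [1], without the factor 2, when the effective dimension is at most the sample size and the claimed class errors are at most 1/2. Counterexamples show that none of these three qualifications can simply be dropped.

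After fixing the setting, we state the original claim and its counterexamples. We then treat a fixed training set, pass to a random one, and compare the result with the original formula. The Appendix contains the proofs of the lemmas and counterexamples.

### 1.1 The classification problem

Let $\mathcal H$ be a real separable Hilbert space. Class $y\in\{0,1\}$ has prior $\pi_y$ and distribution $\mathcal N(\mu_y,\Sigma)$, with $\Sigma$ positive definite and trace class. We observe $N=N_0+N_1$ independent labelled points $(x_i,y_i)$, of which $N_y\ge1$ come from class $y$. As in [1], the counts $N_y$ are fixed; bounds for random counts follow by conditioning. We take $\dim\mathcal H\ge N$, so the points are almost surely linearly independent.

Given the training set, $R_y$ denotes the probability of misclassifying a new point from class $y$. The generalization error is $R=\pi_0R_0+\pi_1R_1$.

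### 1.2 Notation

Write $\hat\mu_y$ for the sample means, $\Phi$ for the standard normal distribution function, and

$$\Delta=\mu_1-\mu_0,\qquad \lambda=\lambda_{\max}(\Sigma),\qquad r=\frac{\operatorname{Tr}\Sigma}{\lambda},\qquad \tau=\frac{N}{N_0N_1}.$$

The number $r$ is the effective dimension. For $\delta\in(0,1)$, put

$$\epsilon=\sqrt{2\log\frac4\delta},\qquad \rho=\frac{\sqrt{N-2}+\epsilon}{\sqrt N},\qquad D=\left[\sqrt{\frac{\|\Delta\|^2}{\lambda}+\tau r}-\epsilon\sqrt\tau\right]_+ .$$

Let $X$ have the $x_i$ as columns, and let $\mathcal H_N$ be their span. Set $P=(X^TX)^{-1/2}X^T$ and $\Sigma_N=P\Sigma P^T$. The condition number of a matrix is denoted by $\kappa$. The function $g(k)=\sqrt k/(1+k)$ decreases on $[1,\infty)$ from $g(1)=1/2$.

### 1.3 Kernel Fisher Linear Discriminant

Fix a regularization parameter $\alpha>0$, and let

$$d=\hat\mu_1-\hat\mu_0,\qquad S=\frac1N\sum_{i=1}^N(x_i-\hat\mu_{y_i})(x_i-\hat\mu_{y_i})^T .$$

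Let $u$ and $w$ be the unit vectors along $d$ and $(S+\alpha I)^{-1}d$ respectively. KFLD assigns the label 1 to $x$ when

$$\left\langle w,\;x-\tfrac12(\hat\mu_0+\hat\mu_1)\right\rangle>0 .$$

The space $\mathcal H_N$ contains $d$ and is invariant under $S$. Hence $w\in\mathcal H_N$ and $(S+\alpha I)^{-1}d=P^T(PSP^T+\alpha I_N)^{-1}Pd$, so this is exactly the classifier of [1].

## 2 Results

Define

$$\bar\kappa=\frac\lambda\alpha(1+\rho)^2+\kappa(\Sigma_N),\qquad b_y=g(\bar\kappa)D-\frac{\sqrt N+\epsilon}{\sqrt{N_y}},\qquad B_c=\sum_{y=0}^1\pi_y\Phi(-c\,b_y).$$

Theorem 1 of [1] asserts that

$$\Pr\{R\le B_2\}\ge1-\delta. \tag{2.1}$$

**Proposition 1 (Counterexamples).** *Let $\mathcal H=\ell_2$. In (a) and (b), take equal priors and fix any $N_0,N_1\ge1$ and $\delta,\eta\in(0,1)$.*

*(a) For all $c,\alpha>0$, there is a model with $\mu_0\ne\mu_1$ in which $R\ge\frac12-\eta$ and $B_c\le\eta$ with probability at least $1-\eta$. This remains so if the term $\tau r$ is deleted from $D$.*

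*(b) For every $c>1$, there are $\alpha>0$ and a model with $r=N$ in which $b_0,b_1>0$ and $R>B_c$ with probability at least $1-\eta$.*

*(c) There are class counts, priors, $\alpha$, $\delta$ and a model with $r\le N$ for which $\Pr\{R>B_1\}>\delta$.*

Each of (a) and (b) refutes (2.1), and each corresponds to a step in [1].

Part (a) concerns Sections 2.3.2 and 2.3.3 there, which compute distributions as though $P$ were deterministic. For example, if $\Sigma=I_n$ and $\mu_0=0$, then $\|\Sigma_N^{-1/2}P\hat\mu_0\|^2=\|\hat\mu_0\|^2$. This has mean $n/N_0$, whereas [1] uses $N/N_0$.

Part (b) concerns Section 2.3.4 there, where the factor $\frac12$ in $\Phi(-\frac12(A-B))$ is lost on substitution.

We now derive a valid bound.

### 2.1 Dimension-free bound on Gaussian norms

We need one tail inequality. It is Lemma 1 of [1] in a different parametrization. The Appendix proves it in full by the same moment generating function method, treating both tails at once.

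**Lemma 1.** *Let $Z\sim\mathcal N(\mu,C)$, with $C$ trace class, $C\preceq\beta I$ and $\beta>0$. Let $T=\|\mu\|^2+\operatorname{Tr}C>0$. For $\epsilon>0$, each of the events*

$$\|Z\|>\sqrt T+\epsilon\sqrt\beta,\qquad\qquad \|Z\|<\sqrt T-\epsilon\sqrt\beta$$

*has probability at most $e^{-\epsilon^2/2}$.*

### 2.2 Bound on the error for a fixed training set

The signed distances of the true means from the decision boundary are

$$h_y=\tfrac12\langle w,d\rangle+(-1)^y\langle w,\hat\mu_y-\mu_y\rangle, \tag{2.2}$$

with $h_y>0$ when $\mu_y$ is correctly classified. Within either class, $\langle w,x\rangle$ is normal with variance $\sigma^2=\langle w,\Sigma w\rangle$. This gives the classical error formula

$$R_y=\Phi(-h_y/\sigma),\qquad\text{where}\quad \lambda_{\min}(\Sigma_N)\le\sigma^2\le\lambda. \tag{2.3}$$

To bound $h_y$ from below, we need to know how far $w$ can turn away from $u$.

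**Lemma 2.** *Let $s=\langle u,Su\rangle$. Then $\frac12\langle w,u\rangle\ge(4+s/\alpha)^{-1/2}$.*

The proof consists of completing a square. The lemma is a geometric form of the standard estimate $\|(A^TA+\alpha I)^{-1}A^T\|\le1/(2\sqrt\alpha)$ from Tikhonov regularization [10].

Lemma 2 and Cauchy–Schwarz, applied to (2.2), give

$$h_y\ge\frac{\|d\|}{\sqrt{4+s/\alpha}}-\|\hat\mu_y-\mu_y\|. \tag{2.4}$$

### 2.3 Main Result: Corrected tail bound on the error of KFLD

We apply Lemma 1 to the random quantities in (2.4). Each application fails with probability at most $e^{-\epsilon^2/2}=\delta/4$.

#### 2.3.1 Lower-bounding the distance between the sample means

Since $d\sim\mathcal N(\Delta,\tau\Sigma)$, the lower tail with $\beta=\tau\lambda$ gives

$$\|d\|\ge\sqrt\lambda\,D. \tag{2.5}$$

#### 2.3.2 Upper-bounding the variance $s$

Apply to the observations of each class an orthogonal $N_y\times N_y$ matrix whose first row is constant (Helmert's transformation; see [11]). The first transformed vector is $\sqrt{N_y}\hat\mu_y$. The others are independent $\mathcal N(0,\Sigma)$ vectors, independent of the first, and their outer products sum to the class scatter. Thus

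$$NS=\sum_{j=1}^{N-2}z_jz_j^T,\qquad z_j\ \text{i.i.d. }\mathcal N(0,\Sigma),\ \text{independent of }d. \tag{2.6}$$

Conditionally on $d$, the variable $Ns=\sum_j\langle u,z_j\rangle^2$ is a sum of $N-2$ squares of independent centred normals, each of variance at most $\lambda$. The upper tail gives $\sqrt{Ns}\le\sqrt\lambda(\sqrt{N-2}+\epsilon)$, that is,

$$s\le\lambda\rho^2. \tag{2.7}$$

If $N=2$, then $s=0$ and this holds trivially.

#### 2.3.3 Upper-bounding the errors in the means

Since $\hat\mu_y-\mu_y\sim\mathcal N(0,\Sigma/N_y)$, one application of the upper tail for each class gives

$$\|\hat\mu_y-\mu_y\|\le\sqrt\lambda\,\frac{\sqrt r+\epsilon}{\sqrt{N_y}},\qquad y=0,1. \tag{2.8}$$

#### 2.3.4 Combining the estimates

The four inequalities in (2.5), (2.7) and (2.8) hold together with probability at least $1-\delta$. Substituting them in (2.4) gives $h_y\ge\sqrt\lambda\,m_y$, with $m_y$ as defined below. In (2.3), use the upper bound on $\sigma$ if $m_y\ge0$ and the lower bound otherwise. This proves the following.

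**Theorem 1.** *In the setting of Section 1, let $\alpha>0$, $\delta\in(0,1)$ and*

$$m_y=\frac{1}{\sqrt{4+\lambda\rho^2/\alpha}}\left[\sqrt{\frac{\|\Delta\|^2}{\lambda}+\tau r}-\epsilon\sqrt\tau\right]_+-\frac{\sqrt r+\epsilon}{\sqrt{N_y}} .$$

*With probability at least $1-\delta$, both classes satisfy*

$$R_y\le\begin{cases}\Phi(-m_y)&\text{if }m_y\ge0,\\[2pt] \Phi\!\left(-m_y\sqrt{\lambda/\lambda_{\min}(\Sigma_N)}\right)&\text{if }m_y<0.\end{cases}$$

*In particular, if $m_0,m_1\ge0$, then $R\le\sum_y\pi_y\Phi(-m_y)$ with probability at least $1-\delta$.*

The bound is always less than 1. When $m_0,m_1\ge0$ it is also deterministic, so the random quantity $\kappa(\Sigma_N)$ left in the bound of [1] disappears. The essential repair is that $r$ replaces $N$ in the subtracted term.

To recover the exact coefficient $g(\bar\kappa)$ of [1] when $\alpha>8\lambda$, we use a second estimate of the angle. It plays no part in Theorem 1.

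**Lemma 3.** *Let $K=\lambda(\sqrt{N-2+r}+\epsilon)^2/N$. With probability at least $1-\delta/4$, we have $\frac12\langle w,u\rangle\ge g(1+K/\alpha)$.*

**Corollary 1.** *Suppose $r\le N$, and let $\alpha>0$ and $\delta\in(0,1)$.*

*(i) With probability at least $1-\delta$, every class with $b_y\ge0$ satisfies $R_y\le\Phi(-b_y)$. On this event $R\le B_1$ if $b_0,b_1\ge0$, and $R\le2B_1$ whatever the signs.*

*(ii) If $\dim\mathcal H=N$, then $\Pr\{R\le B_1\}\ge1-\delta$, with no condition on signs.*

*Proof.* Put $t=\lambda/\alpha$ and $k=1+t(1+\rho)^2\le\bar\kappa$. Since $g(k)^{-2}=4+(k-1)^2/k$, the inequality $(4+t\rho^2)^{-1/2}\ge g(k)$ is equivalent to

$$t(1+\rho)^2(1+2\rho)\ge\rho^2.$$

The left side is at least $8t\rho^2$, so this holds if $\alpha\le8\lambda$. If $\alpha>8\lambda$, replace the event (2.7) by that of Lemma 3, noting that $r\le N$ gives $1+K/\alpha\le k$.

In either case, (2.5), (2.8) and $\frac12\langle w,u\rangle\ge g(\bar\kappa)$ hold together with probability at least $1-\delta$. Then $h_y\ge\sqrt\lambda\,b_y$ by (2.2). If $b_y\ge0$, (2.3) gives $R_y\le\Phi(-b_y)$. Otherwise $R_y\le1\le2\Phi(-b_y)$. This proves (i).

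For (ii), replace (2.8) by $\|\Sigma^{-1/2}(\hat\mu_y-\mu_y)\|\le(\sqrt N+\epsilon)/\sqrt{N_y}$, which is Lemma 1 for $\mathcal N(0,I_N/N_y)$. Cauchy–Schwarz in (2.2) now gives

$$\frac{h_y}{\sigma}\ge\frac{\langle w,d\rangle}{2\sqrt\lambda}-\|\Sigma^{-1/2}(\hat\mu_y-\mu_y)\|\ge b_y.\qquad\square$$

Part (ii) is the case $\mathcal H_N=\mathcal H$, in which the span of the sample really is fixed. There only the factor 2 needs correcting.

Even the printed inequality survives when $\Sigma_N$ is sufficiently ill-conditioned. If $r\le4N$ and $\bar\kappa\ge14+4\lambda\rho^2/\alpha$, then $g(\bar\kappa)^{-2}\ge\bar\kappa+2\ge4(4+\lambda\rho^2/\alpha)$, and hence $m_y\ge2b_y$. On the event of Theorem 1, these conditions and $b_0,b_1\ge0$ therefore imply $R\le B_2$.

## 3 Conclusions

Theorem 1 of [1] is false, and no change to its leading constant repairs it. Under the same hypotheses, a bound of the same form holds with the effective dimension in the estimation term. Its proof uses one completed square and four applications of an elementary tail inequality, and needs no estimate of the spectrum of the sample covariance. We do not claim that its constants are optimal. Extending it beyond Gaussian classes would require a substitute for the independence in (2.6).

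## Appendix

### Proof of Lemma 1

Rescale so that $\beta=1$. Let $c_i\in[0,1]$ be the eigenvalues of $C$, and let $\nu_i$ be the coordinates of $\mu$ in an eigenbasis. For every $t<1$, of either sign, the one-dimensional Gaussian integral gives

$$\log \mathrm E\,e^{t\|Z\|^2/2}=\frac12\sum_i\left(-\log(1-tc_i)+\frac{t\nu_i^2}{1-tc_i}\right)\le\frac{tT}{2(1-t)}. \tag{A.1}$$

Here we used $-\log(1-x)\le x/(1-x)$ for $x<1$, and the fact that $t/(1-tc)$ is nondecreasing in $c\in[0,1]$.

For $a>0$, choose $t=1-\sqrt T/a$. Then

$$\mathrm E\,e^{t(\|Z\|^2-a^2)/2}\le e^{-(a-\sqrt T)^2/2}.$$

Since $t$ has the sign of $a-\sqrt T$, Markov's inequality at $a=\sqrt T\pm\epsilon$ gives both tails. If $\sqrt T\le\epsilon$, the lower event is empty. $\square$

### Proof of Lemma 2

As $S+\alpha I$ is positive definite, $\langle w,u\rangle>0$. Write $w/\langle w,u\rangle=u+v$ with $v\perp u$. The vector $(S+\alpha I)(u+v)$ is parallel to $u$, so

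$$0=\langle v,(S+\alpha I)(u+v)\rangle=\alpha\|v\|^2+\left\|S^{1/2}\left(v+\tfrac12u\right)\right\|^2-\frac s4 .$$

Hence $\langle w,u\rangle^{-2}=1+\|v\|^2\le1+s/(4\alpha)$. $\square$

### Proof of Lemma 3

If $N=2$, then $w=u$ and the claim is immediate. Otherwise, divide the data by $\sqrt\lambda$ and $\alpha$ by $\lambda$, so that we may take $\lambda=1$. Condition on $d$.

In (2.6), write $z_j=\xi_ja+v_j$, where

$$\xi_j=\frac{\langle u,z_j\rangle}{\sqrt{\langle u,\Sigma u\rangle}},\qquad a=\frac{\Sigma u}{\sqrt{\langle u,\Sigma u\rangle}}.$$

Then $\xi\sim\mathcal N(0,I_{N-2})$. The $v_j$ are i.i.d. $\mathcal N(0,C)$ with $C=\Sigma-aa^T$, and are independent of $\xi$. Therefore

$$Q:=\frac{N\|Su\|^2}{\langle u,Su\rangle}=\frac{\|\sum_j\xi_jz_j\|^2}{\|\xi\|^2}=\big\|\,\|\xi\|a+v\,\big\|^2,$$

where $v=\sum_j\xi_jv_j/\|\xi\|\sim\mathcal N(0,C)$ is independent of $\xi$.

For $0<t<1$, we have $I-tC\succeq I-C\succeq aa^T$. Evaluating these quadratic forms at $(I-tC)^{-1}a$ shows that $p=\langle a,(I-tC)^{-1}a\rangle$ satisfies $p\ge p^2$, so $p\le1$. Use the equality in (A.1) conditionally on $\xi$, and then the inequality:

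$$\mathrm E\,e^{tQ/2}=\mathrm E\,e^{t\|v\|^2/2}\;\mathrm E\,e^{tp\|\xi\|^2/2}\le\exp\left(\frac{t(r+N-2)}{2(1-t)}\right).$$

The Markov step of Lemma 1 gives $Q\le NK$ with probability at least $1-\delta/4$. On that event, $\langle u,S(KI-S)u\rangle\ge0$.

For every $x\ge0$, considering $x\le K$ and $x>K$ separately shows that

$$\frac{x(K-x)}{(x+\alpha)^2}\ge\frac{x(K-x)}{(K+\alpha)^2}.$$

Apply this to the eigenvalues of $S$. With $q=(S+\alpha I)^{-1}u$, it yields $\langle Sq,Kq-Sq\rangle\ge0$. We finish as in a standard proof of the Kantorovich inequality. Substituting $Sq=u-\alpha q$ gives

$$(K+2\alpha)\langle q,u\rangle\ge1+\alpha(K+\alpha)\|q\|^2\ge2\sqrt{\alpha(K+\alpha)}\,\|q\|.$$

Since $w=q/\|q\|$, this is the claim. $\square$

### Proof of Proposition 1

Let $\Gamma=\operatorname{diag}(\frac12,\frac14,\ldots)$, which has trace 1. Every example has $\lambda=1$.

In (a) and (b), take $\mu_0=0$ and $\mu_1=Le_1$, where $L>0$ and $e_1$ is the first coordinate vector. With equal priors, $R$ is at least the Bayes error of the two normal laws of $\langle w,x\rangle$. Thus

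$$R\ge\Phi\left(-\frac{|\langle w,\Delta\rangle|}{2\sigma}\right). \tag{A.2}$$

Also, with or without the term $\tau r$ in $D$,

$$\bar\kappa\le k\quad\Longrightarrow\quad b_y\ge\ell:=g(k)\,[L-\epsilon\sqrt\tau]_+-\sqrt N-\epsilon. \tag{A.3}$$

**(a)** Set $k=2+(1+\rho)^2/\alpha$, and fix $L$ so large that $\Phi(-c\ell)\le\eta$. Take $\Sigma=I_n\oplus\Gamma$ and let $n\to\infty$.

By the law of large numbers, $X^TX/n$ and $X^T\Sigma X/n$ tend to $I_N$ in probability. Hence $\kappa(\Sigma_N)\to1$, and (A.3) gives $\Pr\{B_c\le\eta\}\to1$.

On the other hand, $w=X\zeta$ for some $\zeta\in\mathbb R^N$, so

$$\frac{\langle w,\Delta\rangle^2}{\sigma^2}=\frac{(\zeta^TX^T\Delta)^2}{\zeta^TX^T\Sigma X\zeta}\le\frac{\|X^T\Delta\|^2}{\lambda_{\min}(X^T\Sigma X)}.$$

The law of $X^T\Delta$ does not depend on $n$, so the right side tends to 0 in probability. By (A.2), $\Pr\{R\ge\frac12-\eta\}\to1$.

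**(b)** Choose $k>1$ with $cg(k)>\frac12$. Then choose $\alpha$ with $1+(1+\rho)^2/\alpha<k$, and $L$ so large that $c\ell>L/2$. For $0<t<1$, take

$$\Sigma=I_{N-1}\oplus(1-t)\oplus t\Gamma,$$

which has $r=N$. Since $|\langle w,\Delta\rangle|\le L\sigma$, (A.2) gives $R\ge\Phi(-L/2)$.

Generate the samples for all $t$ from the same standard normal coordinates. As $t\to0$, both $X^TX$ and $X^T\Sigma X$ converge almost surely to the same Gram matrix of $N$ independent nondegenerate Gaussian vectors in $\mathbb R^N$. This matrix is almost surely invertible, so $\kappa(\Sigma_N)\to1$. With probability tending to 1, (A.3) then gives $b_y\ge\ell>0$ and

$$B_c\le\Phi(-c\ell)<\Phi(-L/2)\le R.$$

**(c)** Take $N_0=1$, $N_1=2$, $\mu_0=\mu_1=0$, $\alpha=n$ and $\Sigma=1\oplus n^{-1}(I_n\oplus\Gamma)$. Then $r=2+1/n\le N$.

Let $\xi_y\sim\mathcal N(0,1/N_y)$ be the first coordinate of $\hat\mu_y$, taken to be the same for all $n$. As $n\to\infty$, in probability,

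$$\|\hat\mu_y\|^2\to\xi_y^2+\frac1{N_y},\qquad \langle d,\Sigma d\rangle\to(\xi_1-\xi_0)^2,\qquad \|\alpha(S+\alpha I)^{-1}d-d\|\le\frac{\|d\|\operatorname{Tr}S}{n}\to0.$$

Since $\langle d,\hat\mu_0+\hat\mu_1\rangle=\|\hat\mu_1\|^2-\|\hat\mu_0\|^2$, it follows that

$$\frac{h_0}{\sigma}\to M:=\frac{\xi_1^2-\xi_0^2-\frac12}{2|\xi_1-\xi_0|}.$$

For $0<t\le\frac14$, the event $\{|\xi_0|\le\frac14,\ 0<|\xi_1-\xi_0|<t\}$ has probability at least $c_0t$, for an absolute constant $c_0>0$. On this event $M<-1/(8t)$.

Put $\delta=c_0t/2$. Since $\epsilon$ grows only like $\sqrt{2\log(1/t)}$, we can fix $t$ with $1/(8t)>\sqrt3+\epsilon$. Next fix $\pi_0<1$ with $\pi_0\Phi(1/(8t))>\Phi(\sqrt3+\epsilon)$.

For large $n$, the event $h_0/\sigma<-1/(8t)$ has probability greater than $\delta$. As $b_y\ge-(\sqrt3+\epsilon)$ always, on that event

$$R\ge\pi_0\Phi\left(\frac1{8t}\right)>\Phi(\sqrt3+\epsilon)\ge B_1.\qquad\square$$

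## References

[1] R.J. Durrant and A. Kabán. Error bounds for Kernel Fisher Linear Discriminant in Gaussian Hilbert space. In *Proceedings of AISTATS*, PMLR 22:337–345, 2012.

[2] S. Mika, G. Rätsch, J. Weston, B. Schölkopf, and K.-R. Müller. Fisher discriminant analysis with kernels. In *Neural Networks for Signal Processing IX*, pages 41–48. IEEE, 1999.

[3] R.J. Durrant and A. Kabán. Random projections as regularizers: learning a linear discriminant from fewer observations than dimensions. *Machine Learning*, 99:257–286, 2015.

[4] A. Kabán. Non-asymptotic analysis of compressive Fisher discriminants in terms of the effective dimension. In *Proceedings of ACML 2015*, PMLR 45:17–32, 2016.

[5] E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. arXiv:1507.03003, 2015.

[6] C. Wang and B. Jiang. On the dimension effect of regularized linear discriminant analysis. arXiv:1710.03136, 2017.

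[7] R. Girard. Fast rate of convergence in high dimensional linear discriminant analysis. arXiv:0909.2191, 2009.

[8] P. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, 'naïve Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, 10(6):989–1010, 2004.

[9] J. Fan and Y. Fan. High-dimensional classification using features annealed independence rules. *Annals of Statistics*, 36(6):2605–2637, 2008.

[10] A. Kirsch. *An Introduction to the Mathematical Theory of Inverse Problems*. Springer, 1996.

[11] K.V. Mardia, J.T. Kent, and J.M. Bibby. *Multivariate Analysis*. Academic Press, 1979.
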